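\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon_M}
\newcommand{\fl}{f\ell}

\begin{document}
\title{A short proof of forward stability of relaxed iterative refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoktunowicz, Kierzkowski and Wr\'obel showed that iterative refinement with a relaxation parameter, IR($\omega$), is forward stable in fixed precision. We give a short, self-contained proof of their theorem, under the same hypotheses and with smaller constants in the final bound. The relaxation is treated as part of the error of the solver, and one inequality handles both roundings in the update. The resulting one-step estimate holds for every iterate, so no inductive control of the size of the iterates is needed. Two exact examples clarify the statement and its original proof.
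\end{abstract}

\medskip

\noindent {\bf AMS2010 MSC:} 65F05, 65F10, 65G50

\section{Introduction}
\label{intro}

Let $A\in\mathbb R^{n\times n}$ be nonsingular, let $b\in\mathbb R^n$, and put $x^*=A^{-1}b$. Suppose that a solver $S$ provides rough solutions of systems with the matrix $A$. Iterative refinement improves such a solution by applying $S$ to its residual. In the relaxed version each correction is scaled before it is added.

\medskip

{\bf Algorithm IR($\omega$)}

\medskip

Fix $\omega>0$ and obtain $x_0$ by applying $S$ to $Ax=b$. For $k=0,1,\ldots$:
\begin{enumerate}
\item Form the residual $r_k=b-Ax_k$.
\item Apply $S$ to $Ap_k=r_k$.
\item Set $x_{k+1}=x_k+\omega p_k$.
\end{enumerate}

The case $\omega=1$ is the classical method of Wilkinson \cite{Wilkinson}. Its stability in fixed precision, for a general solver of relative error $q<1$, goes back to Jankowski and Wo\'zniakowski \cite{JW}. Wu and Wang \cite{WuWang} introduced the method with $0<\omega<1$, and a variant that chooses $\omega$ by a line search is studied in \cite{WSKH}. Smoktunowicz, Kierzkowski and Wr\'obel \cite[Theorem 2.1]{SKW} proved that IR($\omega$) is forward stable in fixed precision, with an explicit error bound. The aim of this note is to simplify the proof of that theorem.

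We write $\|\cdot\|$ for the vector and matrix $2$-norms and $\kappa(A)=\|A\|\,\|A^{-1}\|$. Computed quantities carry a tilde. The arithmetic is that of \cite{SKW}: there is one fixed precision $\eps$, underflow and overflow are excluded, and
\begin{equation}\label{model}
\fl(\alpha\diamond\beta)=(\alpha\diamond\beta)(1+\delta),
\quad |\delta|\le\eps,\quad \diamond\in\{+,-,*,/\}.
\end{equation}
A computed solution $\tilde x$ is called {\bf forward stable} if
\[
\|\tilde x-x^*\|\le\mathcal O(\eps)\,\kappa(A)\,\|x^*\|.
\]

The only earlier proof of the theorem that we know is the one in \cite{SKW}. It shows by induction that the relative error stays below $0.1$. This invariant is used to bound the iterate, the exact correction and the computed correction, and these bounds in turn control the rounding errors of the update, which are described by three perturbation matrices. For $\omega=1$, Derezi\'nski, Epperly, Needell and Xue \cite[Theorem 3.1]{DENX} recently gave a brief argument that also covers randomized solvers. It too carries an inductive bound on the error. Its constants are unspecified polynomials in the dimensions and it assumes $q<1/2$, so it does not give the theorem of \cite{SKW}.

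The proof below needs no invariant and no perturbation matrices. It views the rounded vector $\omega\tilde p_k$ as just another approximate solution of the correction equation, and it measures each rounding error from the vector being approximated. Two of its ingredients are known from the case $\omega=1$. The splitting of the new error into the contributions of the solver, the residual and the addition is used by Carson and Higham \cite{CH}. Bounding the iterate by the solution plus the current error, and moving the latter into the contraction factor, is a device from Higham's componentwise analysis \cite{Higham97}, \cite[Chapter 12]{Higham02}. The quantity $|1-\omega|+\omega q$ comes from \cite{SKW}. No result of these works is assumed.

Section \ref{forward} contains the proof. Section \ref{examples} gives two examples that can be checked by hand.

\section{Forward stability of IR($\omega$)}
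\label{forward}

The hypotheses are those of \cite{SKW}. For each right-hand side $d$, the solver $S$ returns a vector $\tilde p$ with
\begin{equation}\label{S}
\|\tilde p-A^{-1}d\|\le q\,\|A^{-1}d\|,\quad q\le0.1.
\end{equation}
The computed residuals obey
\begin{equation}\label{res}
\tilde r_k=b-A\tilde x_k+\Delta r_k,\quad
\|\Delta r_k\|\le L(n)\,\eps\,(\|b\|+\|A\|\,\|\tilde x_k\|),
\end{equation}
where $L(n)$ depends only on $n$. Finally, $\omega\in(0,2)$ and
\begin{equation}\label{small}
\eps\le0.01,\quad \lambda:=L(n)\,\eps\,\kappa(A)\le0.01,\quad
|1-\omega|+\omega q\le0.6.
\end{equation}

If $v$ is a sum of two vectors or a scalar multiple of a vector, then (\ref{model}) gives $\|\fl(v)-v\|\le\eps\|v\|$. Since $\|v\|\le\|v-y\|+\|y\|$, we have for every vector $y$
\begin{equation}\label{round}
\|\fl(v)-y\|\le(1+\eps)\|v-y\|+\eps\|y\|.
\end{equation}

Put $e_k=\|\tilde x_k-x^*\|$. The lemma describes a single step.

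\begin{lemma}\label{step}
Assume (\ref{S})--(\ref{small}). Whatever the vector $\tilde x_k$, one step of IR($\omega$) gives
\begin{equation}\label{rec}
e_{k+1}\le\tfrac23\,e_k+(3.3\,\lambda+\eps)\|x^*\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $z=A^{-1}\tilde r_k$ and $c=\fl(\omega\tilde p_k)$, so that $\tilde x_{k+1}=\fl(\tilde x_k+c)$. By (\ref{res}), $z=x^*-\tilde x_k+\xi$ with $\xi=A^{-1}\Delta r_k$. As $\|b\|\le\|A\|\,\|x^*\|$,
\begin{equation}\label{xi}
\|\xi\|\le\lambda(\|x^*\|+\|\tilde x_k\|)\le0.01\,e_k+2\lambda\|x^*\|.
\end{equation}
By (\ref{S}) and (\ref{small}), the vector $\omega\tilde p_k-z=\omega(\tilde p_k-z)+(\omega-1)z$ has norm at most $0.6\|z\|$. Hence (\ref{round}) with $y=z$ gives
\begin{equation}\label{corr}
\|c-z\|\le(1.01\cdot0.6+0.01)\|z\|\le0.62\,(e_k+\|\xi\|).
\end{equation}
Now $\tilde x_k+c-x^*=(c-z)+\xi$, so by (\ref{corr}) and (\ref{xi})
\[
\|\tilde x_k+c-x^*\|\le0.62\,e_k+1.62\,\|\xi\|\le0.64\,e_k+3.24\,\lambda\|x^*\|.
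\]
Apply (\ref{round}) with $y=x^*$. Since $1.01\cdot0.64<\frac23$ and $1.01\cdot3.24<3.3$, we obtain (\ref{rec}).
\end{proof}

\begin{theorem}\label{main}
Assume (\ref{S})--(\ref{small}) and let $k^*=\lceil\log_{3/2}(0.1/\eps)\rceil$. Then for all $k\ge k^*$
\begin{equation}\label{new}
\|\tilde x_k-x^*\|\le\bigl(9.9\,L(n)\,\kappa(A)+4\bigr)\,\eps\,\|x^*\|.
\end{equation}
In particular, IR($\omega$) is forward stable, and for $k\ge k^*$ it satisfies the bound of \cite[Theorem 2.1]{SKW},
\begin{equation}\label{old}
\|\tilde x_k-x^*\|\le\bigl(11.6\,L(n)+4.2\bigr)\,\eps\,\kappa(A)\,\|x^*\|.
\end{equation}
\end{theorem}

\begin{proof}
Iterating (\ref{rec}) and using $\sum_{j\ge0}(2/3)^j=3$, we get
\[
e_k\le(2/3)^k e_0+(9.9\,\lambda+3\eps)\|x^*\|.
\]
By (\ref{S}), $e_0\le0.1\|x^*\|$, so for $k\ge k^*$ the first term is at most $\eps\|x^*\|$. This is (\ref{new}), and (\ref{old}) follows because $\kappa(A)\ge1$.
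\end{proof}

In \cite{SKW} the index $k^*$ is allowed to depend on $n$, the arithmetic being fixed. The index above is the same for all $n$, $A$, $b$, $S$ and $\omega$. For instance, $k^*=84$ when $\eps=2^{-52}$.

\begin{remark}
Condition (\ref{small}) confines $\omega$ to $[0.4,1.6]$, but the argument does not depend on the particular numbers, nor on $q\le0.1$. Put
\[
\rho=|1-\omega|+\omega q,\qquad \sigma=(1+\eps)\rho+\eps.
\]
With $\sigma$ in place of $0.62$ in (\ref{corr}), and $\lambda$ in place of $0.01$ in (\ref{xi}), the same lines give $e_{k+1}\le\theta e_k+\mu\|x^*\|$, where
\[
\theta=(1+\eps)\bigl(\sigma+(1+\sigma)\lambda\bigr),\qquad
\mu=2(1+\eps)(1+\sigma)\lambda+\eps.
\]
If $\theta<1$, then $e_k\le\theta^ke_0+\mu\|x^*\|/(1-\theta)$ for any starting vector. Since $\theta\to\rho$ as $\eps,\lambda\to0$, this covers every $q<1$ and every $\omega\in(0,2/(1+q))$ once $\eps$ and $\lambda$ are small enough.
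\end{remark}

\section{Numerical examples}
\label{examples}

Experiments comparing different values of $\omega$ can be found in \cite[Section 3]{SKW}. The two examples here are exact calculations, and they play no part in the proof. In both, $n=1$ and $A=b=x^*=L(1)=1$.

\begin{example}
The index $k^*$ has to depend on the precision. Use binary arithmetic with $t\ge8$ significant digits and $\eps=2^{-t}$, and take $\omega=1/2$. Let $S$ return $15/16$ for the right-hand side $1$ and the exact answer otherwise. Then (\ref{S})--(\ref{small}) hold with $q=1/16$. No rounding error occurs in computing
\[
\tilde x_k=1-2^{-k-4},\quad 0\le k\le t-4.
\]
At $k=t-8$ the error is $16\,\eps$, whereas the right-hand side of (\ref{old}) is $15.8\,\eps$. So any valid $k^*$ exceeds $\log_2(1/\eps)-8$, and the logarithmic order in Theorem \ref{main} is best possible.
\end{example}

\begin{example}
The invariant $e_k\le0.1\|x^*\|$ of \cite[Lemma 2.1]{SKW} can fail at the edge of the hypotheses. Take $\eps=0.01$, $q=0.1$ and $\omega=1.45$, so that $\lambda=0.01$ and $|1-\omega|+\omega q=0.595$. The bounds (\ref{S}) and (\ref{res}) allow
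\[
\tilde x_0=1.1,\quad \tilde r_0=-0.121,\quad \tilde p_0=-0.1331.
\]
With an exact multiplication, and $\delta=-0.01$ in the addition, the model (\ref{model}) gives
\[
\tilde x_1=0.99\,(1.1-1.45\cdot0.1331)=0.8979\ldots,
\]
so $e_1>0.102$. The reason is that the last step in the proof of that lemma uses $0.0231$ where $0.0231\,\omega$ is needed. The omission is harmless when $\eps\le10^{-3}$.
\end{example}

Lemma \ref{step} makes no use of this invariant. Theorem \ref{main} therefore establishes the result of \cite{SKW} on the whole range of its hypotheses, including the case just described.

\end{document}
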